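# A 0.59-approximation for maximum k-splittable flow with fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow is $k$-splittable if it is carried by at most $k$ paths. Baier, Köhler, and Skutella showed that a maximum $k$-splittable $s$-$t$-flow can be approximated within a factor of $1/2$ by sending the same amount along all paths.

We improve this ratio to $0.59$ for every fixed $k$, in directed and undirected graphs without a budget constraint. The same algorithm has ratio $3/4$ for $k=3$ and $2/3$ for $k=4,5,6$. For $k=3,4,6$ these ratios are optimal unless P=NP. The algorithm optimizes exactly over a class of flows with several different path values, which we call layered flows. Its running time is a polynomial whose degree depends on $k$.

## 1 Introduction

In many networks, every route has to be set up and maintained separately, so only a few routes can serve a connection. The $k$-splittable flow problem asks how much can be shipped under such a limit. If all routes carry the same amount, integral flow theory gives the answer. Routes carrying different amounts compete like different commodities, and two of them already make the problem NP-hard. We show that, for a fixed number of routes, this competition becomes tractable under a mild rule for reserving capacity.

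**Problem definition and notation.** We are given a graph $G=(V,E)$, possibly with parallel edges, capacities $u_e\in\mathbb Z_{>0}$, and nodes $s\ne t$. A *$k$-splittable $s$-$t$-flow* consists of at most $k$ simple $s$-$t$-paths $P_i$, repetitions allowed, with values $f_i\ge0$. It is *feasible* if $\sum_{i:e\in P_i}f_i\le u_e$ for every edge $e$, and its *value* is $\sum_i f_i$. We write OPT for the maximum value of a feasible $k$-splittable $s$-$t$-flow. A $\rho$-approximation algorithm runs in polynomial time and returns such a flow of value at least $\rho\,\mathrm{OPT}$.

For the algorithm we may assume that $G$ is directed. Indeed, an undirected edge $\{v,w\}$ can be replaced by two new nodes $p,p'$ and directed edges $vp,wp,pp',p'v,p'w$ of the same capacity. This preserves the simple $s$-$t$-paths and their capacity constraints. For $U\subseteq V$, the sets of edges leaving and entering $U$ are $\delta^+(U)$ and $\delta^-(U)$, and their union is $\delta(U)$. We call $|\delta^+(U)|$ the *out-degree* of $U$.

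**Related results from the literature.** Baier, Köhler, and Skutella [1] introduce the problem. They compute a maximum *uniform* flow, in which all paths have the same value, and prove that it is a $1/2$-approximation [1, Theorem 11]. This also holds if $k$ is part of the input and the cost of the flow is bounded by a budget. Read precisely, their counting argument gives $k/(2k-1)$, which is at most $4/7$ for $k\ge4$. For $k=2,3$ they achieve $2/3$, and for $k=2$ they prove this optimal in directed graphs. We know of no better published ratio for any fixed $k\ge3$ in general graphs.

Koch and Spenke [9] show that no ratio above $5/6$ is possible for any constant $k\ge2$, unless P=NP. Koch, Skutella, and Spenke [8] separate the choice of path values from the choice of paths. For constant $k$ they list polynomially many candidates for the values and solve the problem exactly on graphs of bounded treewidth. In general directed graphs, routing is the obstacle. The disjoint paths problem is NP-hard for two paths [4]. Bentert et al. [2] show that it remains hard for a constant number of paths under any constant congestion.

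Our tools come from the study of small cuts. Important cuts are due to Marx [10], with the bound $4^k$ going back to Chen, Liu, and Lu [3]. Marx, O'Sullivan, and Razgon [11] show that the small minimal $s$-$t$-cuts of an undirected graph lie in a part of bounded treewidth. Closest to our argument, Pilipczuk and Wahlström [13] use important cuts to bound the directed treewidth of graphs in which every edge lies in a small minimal $s$-$t$-cut. Our dynamic program follows the pattern of Johnson, Robertson, Seymour, and Thomas [7].

**Contribution of this paper.** In Section 2.1 we define layered flows, which generalize uniform flows, and compare them with optimal flows for $k\le6$. Section 2.2 contains the main algorithmic step: for fixed $k$, a maximum layered flow can be computed in polynomial time in every directed graph. In Section 2.3 we prove that its value is at least $0.59\,\mathrm{OPT}$. Section 3 shows that some of the resulting ratios are optimal.

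| fixed $k$ | ratio from [1] | ratio proved here | NP-hard to exceed |
|---|---|---|---|
| $3$ | $2/3$ | $3/4$ | $3/4$ |
| $4$ | $4/7$ | $2/3$ | $2/3$ |
| $5$ | $5/9$ | $2/3$ | $5/7$ |
| $6$ | $6/11$ | $2/3$ | $2/3$ |
| $k\ge7$ | $k/(2k-1)\to1/2$ | $0.59$ | $k/(k+\lfloor k/2\rfloor)$ |

The degree of our polynomial time bound grows like a tower of exponentials in $k$. We claim no improvement when $k$ is part of the input or when there is a budget constraint.

## 2 The case of a fixed number of paths

### 2.1 Layered flows and small values of k

Suppose that the paths of a flow are partitioned into *layers* $1,\dots,L$, and every path in layer $j$ has value $d_j>0$. The $d_j$ need not be sorted. For $x=(x^1,\dots,x^L)\in\mathbb Z_{\ge0}^L$, let $\operatorname{top}(x)$ be the largest $j$ with $x^j>0$, and put $\operatorname{top}(0)=0$. The *reserved load* of $x$ is
$$r(x):=\sum_{j=1}^{\operatorname{top}(x)}d_j\max\{x^j,1\}.$$
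Let $x_e^j$ be the number of paths of layer $j$ that use $e$. The flow is *layered* if $r(x_e)\le u_e$ for all $e\in E$. In words, an edge used by some layer must keep room for at least one path of each earlier layer. We write LAY for the maximum value of a layered $k$-splittable $s$-$t$-flow.

The function $r$ is monotone, is at least the actual load, and does not increase when a coordinate is removed. This gives the following.

**Observation 1.** *A layered flow is feasible. It remains layered if paths or whole layers are deleted.*

Feasible uniform flows are the case $L=1$. To see what more layers gain, take the tight example of [1] with $k\ge3$: parallel edges with capacities $k-1,1,\dots,1$, and $k$ edges in total. Here $\mathrm{OPT}=2k-2$, uniform flows achieve $k$, and two layers with $d_1=1$, $d_2=k-2$ achieve $2k-3$.

Fix an optimal flow $(P_1,f_1),\dots,(P_k,f_k)$ with $f_1\ge\dots\ge f_k\ge f_{k+1}:=0$. We slice it into layers. A *staircase* is a finite or infinite sequence $q_1>q_2>\dots$ of positive numbers with sum at most $1$. Let $\lfloor z\rfloor_q$ be its largest term not exceeding $z$, or $0$ if there is none.

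**Lemma 2.** *Every staircase $q$ satisfies*
$$\mathrm{LAY}\ \ge\ k\sum_{i=1}^k(f_i-f_{i+1})\,\lfloor i/k\rfloor_q .$$

*Proof.* Put $n_0:=k+1$, $n_j:=\lceil kq_j\rceil$, and $d_j:=f_{n_j}-f_{n_{j-1}}\ge0$. At most $k$ of the $d_j$ are positive. For each such $j$, in increasing order, form a layer from copies of $P_1,\dots,P_{n_j}$ with value $d_j$.

The copies of $P_i$ carry $\sum_{j:n_j\ge i}d_j\le f_i$ in total, so this flow is feasible. An edge used by one layer is used by all earlier layers, so its reserved load equals its actual load. Hence the flow is layered.

Keep the $k$ paths of largest value, or all paths if there are fewer. To bound the remaining value, give each path of layer $j$ the weight $kq_j/n_j$. These weights lie in $[0,1]$ and sum to at most $k$. The paths kept therefore have value at least the weighted sum $k\sum_jq_jd_j$.

Finally, $d_j$ is the sum of $f_i-f_{i+1}$ over $n_j\le i<n_{j-1}$, and these are exactly the indices with $\lfloor i/k\rfloor_q=q_j$. □

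In particular, for integers $n_1>\dots>n_L>n_{L+1}=0$ with sum at most $k$, the choice $q_j=n_j/k$ yields
$$\mathrm{LAY}\ \ge\ \sum_{j=1}^L(n_j-n_{j+1})f_{n_j}.\tag{1}$$

**Corollary 3.** *We have $\mathrm{LAY}\ge\frac34\mathrm{OPT}$ for $k=3$, and $\mathrm{LAY}\ge\frac23\mathrm{OPT}$ for $k=2,4,5,6$.*

*Proof.* The upper bounds below hold because the $f_i$ are non-increasing. Each bracket is at most LAY, by (1) applied to the corresponding sequence.

| $k$ | sequences | upper bound on OPT |
|---|---|---|
| 2 | $(1),(2)$ | $[f_1]+\frac12[2f_2]$ |
| 3 | $(2,1),(3)$ | $[f_1+f_2]+\frac13[3f_3]$ |
| 4 | $(2,1),(3,1),(4)$ | $\frac34[f_1+f_2]+\frac12[f_1+2f_3]+\frac14[4f_4]$ |
| 5 | $(3,1),(3,2),(4,1)$ | $\frac12[f_1+2f_3]+\frac12[2f_2+f_3]+\frac12[f_1+3f_4]$ |
| 6 | $(3,2,1),(4,2),(5,1)$ | $\frac12[f_1+f_2+f_3]+\frac12[2f_2+2f_4]+\frac12[f_1+4f_5]$ |

The coefficients sum to $4/3$ for $k=3$ and to $3/2$ otherwise. □

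### 2.2 Computing maximum layered k-splittable s-t-flows

The reservation rule guarantees the first layer one path on every usable edge. It needs more than this only in cuts with few edges. We decompose the graph along these cuts and enumerate the flow between the pieces. Within a piece, the first layer is independent of the others, which are handled recursively.

We begin with two lemmas on cuts. The first is a known consequence of the bound on important cuts [3, 10], and we include the standard branching proof. For disjoint nonempty node sets $X,T$, an *$X$-region* is a set $R$ with $X\subseteq R\subseteq V\setminus T$ whose nodes are all reachable from $X$ inside $R$.

**Lemma 4.** *Fewer than $4^K$ edges enter $T$ and have their tail in some $X$-region of out-degree at most $K$.*

*Proof.* Let $F$ be the set of these edges, and let $\lambda$ be the minimum out-degree of a set $U$ with $X\subseteq U\subseteq V\setminus T$. If $F\neq\emptyset$, then $1\le\lambda\le K$. In this case we prove $|F|\le2^{2K-\lambda}-1$ by induction on $2K-\lambda$.

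Choose a largest minimizer $U$ and an edge $g=vw\in\delta^+(U)$. Let $R$ be an $X$-region of out-degree at most $K$. By submodularity,
$$|\delta^+(R\cup U)|\le|\delta^+(R)|+|\delta^+(U)|-|\delta^+(R\cap U)|\le K.$$

Case 1: $w\notin R\cup U$. Then $R\cup U$ is a $U$-region of out-degree at most $K-1$ in $G-g$. There, the minimum cut between $U$ and $T$ has size at least $\lambda-1$.

Case 2: $w\in R\cup U$. Then $R\cup U$ is a $(U\cup\{w\})$-region. By the choice of $U$, the minimum cut between $U\cup\{w\}$ and $T$ has size at least $\lambda+1$.

Thus every edge of $F\setminus\{g\}$ is counted in one of at most two instances with smaller parameter. Hence $|F|\le1+2(2^{2K-\lambda-1}-1)$. □

Given nodes $\sigma\neq\tau$, a *small cut* is an inclusion-minimal set of edges meeting all $\sigma$-$\tau$-paths that has at most $K$ edges. For a small cut $C$, let $A_C$ be the set of nodes reachable from $\sigma$ after deleting $C$. Let $B_C$ be the set of nodes from which $\tau$ is then reachable. These sets are disjoint, and minimality gives $\delta^+(A_C)=C=\delta^-(B_C)$.

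**Lemma 5.** *For every nonempty family $\mathcal C$ of small cuts, both $\bigcup_{C\in\mathcal C}A_C$ and $\bigcap_{C\in\mathcal C}A_C$ have out-degree less than $4^K$.*

*Proof.* For the union, apply Lemma 4 with $X=\{\sigma\}$ and with $T$ the complement of the union. The same argument in the reversed graph shows that fewer than $4^K$ edges enter $B:=\bigcup_{C\in\mathcal C}B_C$.

An edge leaving the intersection leaves some $A_C$, so its head is in $B$. Its tail lies in every $A_C$ and hence outside $B$. Thus it enters $B$. □

For the recursion we need several sources and sinks. An instance of the *layered routing problem* consists of a directed graph, rational capacities $u_e\ge0$, rational values $d_1,\dots,d_L>0$, and balances $b^1,\dots,b^L:V\to\mathbb Z$. A *solution* assigns to every edge a vector $x_e\in\mathbb Z_{\ge0}^L$ with $r(x_e)\le u_e$ such that
$$x^j(\delta^+(v))-x^j(\delta^-(v))=b^j(v)\qquad\text{for all }v\text{ and }j.$$
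Let $K$ be an upper bound on the *total supply* $\sum_{j,v}\max\{b^j(v),0\}$.

We may assume that each $b^j$ sums to zero, since otherwise there is no solution. We delete all edges with $u_e<d_1$, as they cannot be used. On the remaining edges, $r(x_e)\le u_e$ is equivalent to
$$d_1\max\{x_e^1,1\}+r'(x_e^2,\dots,x_e^L)\le u_e,\tag{2}$$
where $r'$ is the reserved load for $d_2,\dots,d_L$. Indeed, the left side equals $r(x_e)$ if $x_e\ne0$, and both conditions hold if $x_e=0$.

Construct $G^+$ by adding two nodes $\sigma,\tau$. Add $b^1(v)$ parallel edges $\sigma v$ whenever $b^1(v)>0$, and $-b^1(v)$ parallel edges $v\tau$ whenever $b^1(v)<0$. An edge of $G$ is *critical* if it belongs to a small cut of $G^+$.

**Lemma 6.** *If there is a solution, then there is one with $x_e^1\le1$ on all non-critical edges and $\sum_jx_e^j\le K$ on all edges.*

*Proof.* Take a solution $x$. Give each edge of $G$ the capacity $c_e:=\max\{x_e^1,1\}$, and give the new edges of $G^+$ capacity $1$. Then $x^1$ extends to a $\sigma$-$\tau$-flow saturating all new edges. Let $K_1\le K$ be its value.

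Now lower $c_e$ to $1$ on all non-critical edges, and consider an inclusion-minimal $\sigma$-$\tau$-cut. If it has at most $K$ edges, its capacity is unchanged and thus at least $K_1$. Otherwise its capacity exceeds $K$, since every edge has capacity at least $1$. So an integral flow of value $K_1$ still exists.

Replace $x^1$ by the restriction of this flow to $G$. The left side of (2) does not increase. Finally, cancel all flow cycles within each layer, which only decreases $x$. The layers then decompose into at most $K$ simple paths in total. □

**Theorem 7.** *For fixed $L$ and $K$, there is a polynomial-time algorithm that finds a solution to the layered routing problem or reports that none exists.*

*Proof.* We use induction on $L$, for all $K$ simultaneously. The case $L=0$ is trivial. For $L\ge1$, preprocess the instance as above and list the small cuts of $G^+$ by trying all sets of at most $K$ edges.

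*Decomposition.* We build a binary tree of node sets, called *cells*, with root $V$. If a cell $S$ contains both ends of a critical edge, choose a small cut $C$ containing that edge. Give $S$ the children $S\cap A_C$ and $S\setminus A_C$. Both are nonempty, so there are fewer than $2|V|$ cells. For a leaf $S$, the graph $G[S]$ has no critical edge.

Every cell has the form $S=X\setminus Y$. Here $X$ is an intersection and $Y$ is a union of sets $A_C\cap V$, possibly with $X=V$ or $Y=\emptyset$. By Lemma 5, both have out-degree less than $4^K$ in $G$.

Let $x$ be a solution as in Lemma 6, and put $\bar x:=\sum_jx^j$. For $W\in\{X,Y\}$ we have $\bar x(\delta^+(W))\le K(4^K-1)$. The balance equations then give $\bar x(\delta^-(W))\le K4^K$. Since $\delta(S)\subseteq\delta(X)\cup\delta(Y)$, every cell satisfies
$$\bar x(\delta(S))\le K':=K4^{K+1}.\tag{3}$$

*Dynamic program.* A *state* of a cell $S$ assigns to each $e\in\delta(S)$ a vector $y_e\in\mathbb Z_{\ge0}^L$ with $r(y_e)\le u_e$, such that all entries together sum to at most $K'$. A cell has at most $(L|E|+1)^{K'}$ states. We decide from the leaves upward which states to *accept*.

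Let $S$ be a leaf with state $y$. Adjust the balances of each $v\in S$ by adding the flow that $y$ brings into $v$ and subtracting the flow that $y$ takes out. The total supply is now at most $K+K'$. Accept $y$ if both of the following hold for the adjusted balances:

(a) Layer 1 has an integral flow in $G[S]$ with unit capacities.

(b) The layered routing problem for layers $2,\dots,L$ has a solution in $G[S]$ with capacities $u_e-d_1$.

Condition (a) is a maximum flow problem, and (b) can be decided in polynomial time by induction.

Let $S$ have children $S_1,S_2$. Accept $y$ if there are accepted states of $S_1$ and $S_2$ that agree with each other on the edges between $S_1$ and $S_2$, and agree with $y$ on $\delta(S)$. All pairs of states can be tried in polynomial time.

*Correctness.* Every accepted state extends to the edges of $G[S]$ so that all capacity constraints and the original balance equations in $S$ hold. At a leaf, the flows from (a) and (b) together satisfy (2). At any other cell, combine the extensions for the two children. Thus, if the unique state of the root is accepted, we obtain a solution.

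Conversely, suppose a solution exists, and choose $x$ as in Lemma 6. By (3), it induces a state of every cell. Inside a leaf we have $x_e^1\le1$, which gives (a), and (2) gives (b). Hence all induced states are accepted, including that of the root. □

It remains to find the path values. As in [8], we enumerate candidates before routing.

**Theorem 8.** *For fixed $k$, a maximum layered $k$-splittable $s$-$t$-flow in a directed graph can be computed in polynomial time.*

*Proof.* Fix a system of at most $k$ paths and a partition into nonempty layers of sizes $n_1,\dots,n_L$. The reserved load on $e$ is $a_e^{\top}d$ for a vector $a_e\in\{0,\dots,k\}^L$ that does not depend on $d$. The best values maximize $\sum_jn_jd_j$ over the polytope
$$\{d\ge0:\ a_e^{\top}d\le u_e\text{ for all }e\in E\},$$
where layers with $d_j=0$ are deleted. There are finitely many path systems, so the maximum LAY is attained.

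Take an optimal system with as few layers as possible and an optimal vertex $d$ of its polytope. Then $d>0$. Hence $d$ is the unique solution of $L$ equations of the form $a^{\top}d=u_e$ with $a\in\{0,\dots,k\}^L$ and $e\in E$.

The algorithm enumerates $L\le k$, the layer sizes with sum at most $k$, and the at most $((k+1)^L|E|)^L$ such systems of equations. For each system with a unique and positive solution $d$, it applies Theorem 7 with $b^j(s)=n_j=-b^j(t)$ and all other balances zero. In a solution, layer $j$ decomposes into $n_j$ simple $s$-$t$-paths and some cycles, which are dropped. The best flow found has value LAY. □

### 2.3 Approximating maximum k-splittable s-t-flows

In view of Lemma 2, we look for a random staircase that preserves a fixed fraction of every number in expectation. Geometric sequences with a random offset are a familiar tool for such rounding; see, e.g., [5]. Here the sum of the terms is limited. We therefore spend whatever the geometric sequence leaves over on one additional large term.

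**Lemma 9.** *There is a random staircase $q$ with $\mathbb E\lfloor z\rfloor_q\ge0.59\,z$ for all $z\in(0,1]$.*

*Proof.* Set
$$c:=1.54,\qquad\theta:=1-1/c=27/77,\qquad\alpha:=0.155,\qquad\beta:=0.36.$$
Let $w(y):=\min\{y,\,1-2.54y\}$. Draw $y\in[\alpha,\beta]$ with density $1/(Zw(y))$, where $Z$ is the normalizing constant, and put
$$q:=(1-cy,\ y,\ \theta y,\ \theta^2y,\ \dots).$$
The terms sum to $1-cy+y/(1-\theta)=1$, and $q_1-q_2=1-2.54y\ge0.0856$. So $q$ is a staircase.

Let $\mu:=\mathbb E\,y$. The two branches of $w$ meet at $y^*=1/3.54$. With $I:=\ln(y^*/0.0856)/2.54=0.4700\ldots$, integration gives
$$Z=\ln\frac{y^*}{\alpha}+I=1.0702\ldots,\qquad Z\mu=(y^*-\alpha)+\frac{I-(\beta-y^*)}{2.54}=0.2820\ldots$$
We use only the resulting bounds
$$0.263<\mu<0.264\qquad\text{and}\qquad\frac1{cZ}>0.6.$$

Write $h(z):=\mathbb E\lfloor z\rfloor_q$. Note that $\theta\beta<\alpha$, $1-c\beta=0.4456$, and $1-c\alpha=0.7613$. We distinguish six cases.

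Case 1: $\theta\beta\le z\le\alpha$. Almost surely $\lfloor z\rfloor_q=\theta y$. Thus $h(z)=\theta\mu>0.092>0.59\,\alpha$.

Case 2: $\alpha\le z\le\beta$. Now $\lfloor z\rfloor_q$ equals $y$ if $y\le z$, and $\theta y$ otherwise. Since $w(y)\le y$,
$$h(z)=\theta\mu+\int_\alpha^z\frac{y}{cZw(y)}\,dy\ \ge\ 0.59\,\alpha+\frac{z-\alpha}{cZ}\ \ge\ 0.59\,z.$$

Case 3: $\beta\le z\le0.4456$. Here $h(z)=\mu>0.263>0.59\cdot0.4456$.

Case 4: $0.4456\le z\le0.7613$. Now $\lfloor z\rfloor_q$ equals $1-cy$ if $y\ge(1-z)/c$, and $y$ otherwise. Since $w(y)\le1-2.54y$,
$$h(z)=\mu+\int_{(1-z)/c}^{\beta}\frac{1-2.54y}{Zw(y)}\,dy\ \ge\ \mu+\frac{z-0.4456}{cZ}\ \ge\ 0.59\,z.$$

Case 5: $0.7613\le z\le1$. Here $h(z)=1-c\mu>0.593$.

Case 6: $0<z<\theta\beta$. For $z'\le\beta$ we have $z'<q_1$ and $\theta z'<q_2$, so $h(\theta z')=\theta h(z')$. Writing $z=\theta^mz'$ with $z'\in[\theta\beta,\beta]$ reduces the claim to Cases 1 and 2. □

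We can now state the main result.

**Theorem 10.** *For every fixed $k$, there is a deterministic $0.59$-approximation algorithm for the maximum $k$-splittable $s$-$t$-flow problem in directed and undirected graphs. The same algorithm has ratio $3/4$ for $k=3$ and $2/3$ for $k=2,4,5,6$.*

*Proof.* Make the graph directed and compute a maximum layered flow by Theorem 8. It is feasible by Observation 1. Taking expectations in Lemma 2 over the staircase of Lemma 9 gives
$$\mathrm{LAY}\ \ge\ 0.59\sum_{i=1}^k i\,(f_i-f_{i+1})\ =\ 0.59\sum_{i=1}^kf_i\ =\ 0.59\,\mathrm{OPT}.$$
Randomness is used only in this analysis. The ratios for small $k$ follow from Corollary 3. □

## 3 Non-approximability results

To show that several ratios in Theorem 10 are optimal, we use a grid of two-path gadgets. This technique is taken from Guruswami et al. [6] and Shepherd and Vetta [14].

In the *capacitated two-paths problem*, we are given a graph $H$ with capacities in $\{1,2\}$ and nodes $s_1,t_1,s_2,t_2$. The question is whether there are an $s_1$-$t_1$-path using only edges of capacity $2$ and an $s_2$-$t_2$-path edge-disjoint from it. This problem is NP-hard in directed graphs [4] and in undirected graphs [12]; see [14, Section 2].

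**Theorem 11.** *Fix $k\ge2$ and let $p:=\lfloor k/2\rfloor$. In directed and in undirected graphs, it is NP-hard to distinguish $\mathrm{OPT}\ge k+p$ from $\mathrm{OPT}\le k$.*

*Proof.* Arrange copies of $H$ in $p$ rows and $k-p$ columns. Connect the copies of each row in series from $s$ to $t$ by *row edges* of capacity $2$, entering each copy at $s_1$ and leaving it at $t_1$. Likewise connect the copies of each column, from top to bottom, by *column edges* of capacity $1$, using $s_2$ and $t_2$.

If $H$ is a yes-instance, send two units along each row and one unit along each column. This uses $k$ paths and has value $k+p$.

Now let $H$ be a no-instance. In a feasible $k$-splittable flow, let $P$ be a path of largest value $a$. If $a\le1$, the total value is at most $k$. Otherwise $P$ uses only edges of capacity $2$, so it traverses an entire row, say row $i$. Put $b:=2-a\in[0,1)$, and call a path *heavy* if its value exceeds $b$.

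Every other heavy path is edge-disjoint from $P$. It cannot visit a copy in row $i$: it would have to use both column edges at that copy, and together with $P$ it would solve the instance $H$. Let $U$ consist of $s$ and all copies above row $i$. It follows that every heavy path, including $P$, leaves $U$ on a row edge. There are only $p$ such edges, namely the last edges of rows $1,\dots,i-1$ and the first edges of rows $i,\dots,p$.

For one of these edges, sum the excess over $b$ of the heavy paths using it. A single heavy path contributes at most $a-b=2-2b$. Two or more contribute at most $2-2b$ by the capacity constraint. The total flow value is therefore at most
$$kb+p(2-2b)=2p+(k-2p)b\le k.\qquad\square$$

**Corollary 12.** *Unless P=NP, the best possible approximation ratio for the maximum $k$-splittable $s$-$t$-flow problem is exactly $3/4$ for $k=3$ and exactly $2/3$ for $k=2,4,6$, in directed and in undirected graphs.*

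The directed case $k=2$ of this corollary is due to [1].
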